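\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\barf}{\bar f}
\newcommand{\haA}{\widehat A}
\newcommand{\haB}{\widehat B}
\newcommand{\clA}{\mathcal{A}}
\newcommand{\clB}{\mathcal{B}}
\newcommand{\clR}{\mathcal{R}}
\newcommand{\clT}{\mathcal{T}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\tr}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\crit}{\Theta_{\rm crit}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\diag}{diag}

\title{Zap Q-learning without a Boundedness Assumption:\\
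a Counterexample, a Repair, and a Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zap Q-learning is a matrix-gain reinforcement learning algorithm modeled on the
Newton-Raphson flow. Its convergence theorem for general function approximation, due to
Chen, Devraj, Lu, Bu\v{s}i\'c and Meyn, assumes that the estimates are bounded and leaves
the Central Limit Theorem open. This paper shows that the theorem is false as stated: in a
three-dimensional linear example that meets all of its hypotheses, the estimates converge
to a point that is not a root. Stronger conclusions are then proved for a repaired
algorithm, which differs only in recomputing its matrix inverse rarely. Boundedness is
proved rather than assumed, the architecture may be nonlinear and piecewise smooth, and
the estimates are asymptotically normal, with exactly the optimal covariance when the
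regularization vanishes. The stability and convergence results also hold for the original
algorithm when its regularization exceeds an explicit threshold.
\end{abstract}

\section{Introduction}

A reinforcement learning algorithm should produce estimates that stay bounded, approach
the right limit, and do so with small variance. This paper asks when Zap Q-learning has
these three properties.

Let $\{(X_n,U_n)\}$ be the state-input sequence of a Markov decision process (MDP), and
let $\{Q^\theta:\theta\in\R^d\}$ be a family of candidate Q-functions. Q-learning is a
stochastic approximation (SA) method for the equation $\barf(\theta^*)=0$, where $\barf$
is the steady-state mean of the product $f(\theta,\Phi_{n+1})$ of a temporal difference
and an eligibility vector. The Zap algorithm of \cite{zap,fastest} is built to follow
\begin{equation}\label{e:flow}
\tfrac{d}{dt}w_t=-[\eps I+A(w_t)^\tr A(w_t)]^{-1}A(w_t)^\tr\barf(w_t),
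\qquad A=\partial_\theta\barf ,
\end{equation}
along which $\|\barf\|$ does not increase. The unknown Jacobian is replaced by a running
average $\haA_n$, computed on a faster time scale.

The main result of Chen et al.\ \cite[Thm.~2.1]{zap} asserts that $\barf(\theta_n)\to0$
for every $\eps>0$, provided that $\{\theta_n\}$ is bounded. Its hypotheses are
irreducibility (A1), and smoothness, Lipschitz continuity, coercivity of $\|\barf\|$ and
non-degeneracy (A2). Non-degeneracy means that $A^\tr\barf(\theta)\neq0$ whenever
$\barf(\theta)\ne0$ and $A$ is a generalized subgradient of $\barf$ at $\theta$. If the
root is unique (A3), the assertion is that $\theta_n\to\theta^*$. A Central Limit Theorem
(CLT) is anticipated when $f$ is smooth near $\theta^*$ and $A(\theta^*)$ is non-singular
(A4), subject to a tightness bound that is left open.

The difficulty is that $A$ jumps where the greedy policy changes, so $\haA_n$ is out of
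date for a short time after each change. We show that these short delays can cancel all
of the progress made by \eqref{e:flow}. Hence the theorem of \cite{zap} cannot be
strengthened as it stands: either the algorithm or the range of $\eps$ has to change.

\paragraph{Contributions}
\textbf{(i)} Theorem~\ref{t:counter} is a counterexample to \cite[Thm.~2.1]{zap}, for
every $\eps>0$, every discount factor, and every permitted step-size exponent.

\textbf{(ii)} The failure disappears if the inverse of $\eps I+\haA_n^\tr\haA_n$ is
recomputed only at a sparse set of times, while the remaining factor $\haA_n^\tr$ is kept
current. We call this \emph{lazy Zap}. A run of length $N$ needs only $O(\log N)$
inversions.

\textbf{(iii)} Theorem~\ref{t:main} establishes stability and consistency of lazy Zap, and
of the original algorithm for $\eps$ above an explicit threshold. Coercivity implies
almost sure boundedness under a growth condition that covers linear architectures. With no
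growth or global Lipschitz condition, it implies boundedness with high probability, and
with probability one if a restart rule is added. Without non-degeneracy, the residual
$\|\barf(\theta_n)\|$ still converges, to a critical value.

\textbf{(iv)} Theorem~\ref{t:clt} proves the CLT with no tightness hypothesis. With
vanishing regularization, lazy Zap attains the optimal asymptotic covariance.

\paragraph{Literature review}
Zap Q-learning was introduced in \cite{fastest}, whose convergence theory is tabular and
is not contradicted here. The theorem of \cite{zap} is quoted as the convergence theory
for nonlinear architectures in \cite{meyn}, which also develops inverse-free variants. For
SA with Markovian noise, stability and asymptotic statistics are obtained in \cite{ode} on
one time scale. On two time scales, a CLT is obtained in \cite{hu} assuming stability, and
stability is proved in \cite{maha}. These stability theorems require Lipschitz updates,
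and \cite{maha} also requires a globally attracting equilibrium on the fast time scale.
They do not cover Zap Q-learning, whose Jacobian update is discontinuous.

Several of our tools come from optimization. The Lyapunov function is of the ``potential
plus kinetic energy'' type used for averaged subgradients in \cite{rus} and for Adam in
\cite{barakat}. Chain rules along curves are central to the non-smooth theory of
\cite{bolte}. High-probability stability of non-smooth momentum methods is proved in
\cite{xiao}, assuming finitely many critical values. Our main technical step,
Lemma~\ref{t:chain}, is a discrete chain rule whose error is polynomially small under
Markovian sampling. It makes the errors summable, which gives almost sure stability and
removes the need for a condition on critical values.

Reusing a matrix inverse is a known way to save computation in smooth deterministic
problems; see \cite{doikov} and, for the Levenberg-Marquardt method, \cite{gram}. Here it
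also restores consistency. The restart rule is the expanding truncation of \cite{chenzhu}.
The CLT combines Poisson's equation \cite{bmp} with the comparison to a linear recursion
used in \cite{leluc}, where vanishing regularization also gives the optimal covariance.
The counterexample is related in spirit to the failure of Adam under a rapidly varying
preconditioner \cite{reddi}, and to cycling of the full-step Newton-min method in
dimension three \cite{gilbert}.

\section{Zap Q-learning with a Lazy Inverse}\label{s:main}

\paragraph{Preliminaries}
The state and input spaces are finite, $r$ is the reward and $\gamma\in(0,1)$ is the
discount factor. Put $\Phi_{n+1}=(X_n,U_n,X_{n+1},U_{n+1})$, with values in the set
$\mathsf Z$ of feasible transitions. For $z=(x,u,x',u')$ and an eligibility function
$\zeta$,
\begin{equation}\label{e:f}
f(\theta,z)=\bigl[r(x,u)+\gamma\max_i Q^\theta(x',i)-Q^\theta(x,u)\bigr]\zeta(\theta,x,u).
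\end{equation}
The positive results apply to any $f\colon\R^d\times\mathsf Z\to\R^d$ with the following
two properties.
\begin{itemize}
\item[\textbf{(P1)}] $\{\Phi_n\}$ is an irreducible Markov chain on the finite set
$\mathsf Z$, with invariant pmf $\varpi$.
\item[\textbf{(P2)}] For each $z$ there are closed sets $\Theta_1(z),\dots,\Theta_\ell(z)$
covering $\R^d$, and $C^2$ functions $f^i(\cdot,z)\colon\R^d\to\R^d$, such that
$f(\cdot,z)=f^i(\cdot,z)$ on $\Theta_i(z)$.
\end{itemize}
If $Q^\theta$ and $\zeta$ are $C^2$, then (P2) holds with $\Theta_i(z)$ the set on which
input $i$ is greedy at $x'$. It also holds for ReLU networks if $\zeta$ is $C^2$, with the
activation patterns included in the index $i$.

Write $\barf(\theta)=\sum_z\varpi(z)f(\theta,z)$, let $\Theta^*$ be its set of roots, and
let $I(\theta,z)=\{i:\theta\in\Theta_i(z)\}$. Define
\begin{equation}\label{e:clA}
\begin{aligned}
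\clA(\theta)&=\sum_z\varpi(z)\co\{\partial_\theta f^i(\theta,z):i\in I(\theta,z)\},\\
\crit&=\{\theta: A^\tr\barf(\theta)=0\text{ for some }A\in\clA(\theta)\}.
\end{aligned}
\end{equation}
In the setting of \cite{zap} with $\zeta\ge0$, the directional derivative of \eqref{e:f}
satisfies $f'(\theta,z;v)\ge\partial_\theta f^i(\theta,z)v$ for each greedy $i$. So each
element of $\clA(\theta)$ is a generalized subgradient as defined there. For signed
$\zeta$ the same reasoning applies to its positive and negative parts. Thus A1--A2 of
\cite{zap} imply (P1), (P2), coercivity, and $\crit=\Theta^*$.

\paragraph{Algorithm}
Fix $\rho\in(\frac12,1)$ and put $\alpha_n=1/n$, $\beta_n=n^{-\rho}$ and
$\delta_n=\alpha_n/\beta_n$. The recursion starts at a time $n_0\ge1$, which is equivalent
to the shift of step-sizes in \cite{zap}. The sample Jacobian is
$A_{n+1}=\partial_\theta f^i(\theta_n,\Phi_{n+1})$, with $i\in I(\theta_n,\Phi_{n+1})$
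chosen by a fixed measurable rule. Given $\theta_{n_0}$, $\haA_{n_0}$ and a deterministic
set $\clT$ of \emph{refresh times}, put
$H_{n_0}=\eps_{n_0}I+\haA_{n_0}^\tr\haA_{n_0}$ and
\begin{equation}\label{e:alg}
\begin{aligned}
\haA_{n+1}&=\haA_n+\beta_{n+1}[A_{n+1}-\haA_n],\\
H_{n+1}&=\begin{cases}\eps_{n+1}I+\haA_{n+1}^\tr\haA_{n+1}& n+1\in\clT,\\
H_n&\text{otherwise},\end{cases}\\
\theta_{n+1}&=\theta_n+\alpha_{n+1}G_{n+1}f(\theta_n,\Phi_{n+1}),\qquad
G_{n+1}=-H_{n+1}^{-1}\haA_{n+1}^\tr .
\end{aligned}
\end{equation}
Two versions are considered.
\begin{itemize}
\item \emph{Standard Zap}, the algorithm of \cite{zap}: $\clT=\mathbb N$ and
$\eps_n\equiv\eps>0$.
\item \emph{Lazy Zap}: $\clT$ is infinite and $\sum_{n\in\clT}n^{-\nu}<\infty$ for some
$\nu<1-\rho$. The sequence $\eps_n$ is non-increasing with limit $\eps\ge0$, and
$\inf_n\eps_n\log(n+1)>0$.
\end{itemize}
One may take $\clT=\{2^k:k\ge1\}$. Between refresh times, an iteration costs $O(d^2)$
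operations once $f$ and $A_{n+1}$ have been evaluated.

Either version may be run \emph{with restarts}. Choose a radius larger than
$\|\theta_{n_0}\|$. Whenever $\|\theta_n\|$ exceeds the current radius, double the radius,
reset $\theta_n$ and $\haA_n$ to their initial values, and recompute $H_n$. The index $n$
is not reset.

\paragraph{Convergence Analysis}
The size of the jumps in the Jacobian is measured, in the spectral norm, by
\[
D=\sup_\theta\sum_z\varpi(z)\max_{i,j}
\|\partial_\theta f^i(\theta,z)-\partial_\theta f^j(\theta,z)\|.
\]
For smooth $f$ we may take $\ell=1$, so that $D=0$. One part of the theorem uses a growth
condition:
\begin{itemize}
\item[\textbf{(G)}] For some $L$ and all $i,z,\theta$: \
$\|\partial_\theta f^i(\theta,z)\|\le L$ and
$\|\partial^2_\theta f^i(\theta,z)\|\le L/(1+\|\theta\|)$.
\end{itemize}
If $Q^\theta$ is linear and $\zeta$ does not depend on $\theta$, then (G) holds and
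$D<\infty$.

\begin{theorem}\label{t:main}
Assume (P1) and (P2). Consider lazy Zap, or standard Zap with $\eps>D^2/4$, from arbitrary
initial values.
\begin{enumerate}[\upshape(i)]
\item If $\|\barf\|$ is coercive, then $\{\theta_n\}$ is bounded
\begin{enumerate}[\upshape(a)]
\item almost surely, for every $n_0$, if (G) holds;
\item almost surely, for every $n_0$, if restarts are used;
\item with probability at least $1-\exp(-c_1n_0^{1/12})$ for all sufficiently large $n_0$,
with neither (G) nor restarts. Here $c_1>0$ depends only on the Markov chain.
\end{enumerate}
\item Almost surely on the event that $\{\theta_n\}$ is bounded, $\|\barf(\theta_n)\|$
converges and $\{\theta_n\}$ has a limit point in $\crit$. If $\eps>0$, then all of its
limit points lie in $\crit$.
\item If $\|\barf\|$ is coercive and $\crit=\Theta^*$, then $\barf(\theta_n)\to0$ with the
probabilities stated in (i). If also $\Theta^*=\{\theta^*\}$, then $\theta_n\to\theta^*$
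with the same probabilities.
\end{enumerate}
\end{theorem}

For standard Zap, a restriction on $\eps$ cannot be avoided.

\begin{theorem}\label{t:counter}
Let $\eps>0$, $\gamma\in(0,1)$ and $\rho\in(\frac12,1)$. There are an MDP with nine states
and two inputs, a linear architecture with $d=3$, and a non-negative $\zeta$, such that
A1--A4 of \cite{zap} hold and the following is true. For each sufficiently large $n_0$
there is a non-empty open set of initial values $(\theta_{n_0},\haA_{n_0})$ from which
standard Zap satisfies
\[
\lim_{n\to\infty}\theta_n=0\quad\text{on every sample path, although}\quad\barf(0)\ne0 .
\]
There is also such an example with $\zeta=\nabla_\theta Q^\theta$, in which
$\theta_n\to0$ with probability at least $1-\exp(-c_1n_0^{1/12})$.
\end{theorem}

The gap in \cite{zap} lies in the claim, made in its appendix, that the Jacobian estimate
times the velocity of the interpolated parameter approximates the time derivative of
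$\barf$ in $L_1$. The argument replaces a directional derivative by a finite difference at
a moving base point. That approximation is not uniform near a change of greedy policy.

\paragraph{Convergence Rate}
For a root $\theta^*$, let
$\Sigma_\Delta=\lim_n n^{-1}\mathrm{Cov}\bigl(\sum_{k\le n}f(\theta^*,\Phi_k)\bigr)$. The
next result assumes that $\clA(\theta^*)$ is a singleton. This follows from A4: if
\eqref{e:f} is differentiable at $\theta^*$, then either $\zeta$ vanishes there or the
greedy inputs all have the same gradient.

\begin{theorem}\label{t:clt}
Assume (P1), (P2), $\barf(\theta^*)=0$, $\clA(\theta^*)=\{A_*\}$ and
$\eps<\lambda_{\min}(A_*^\tr A_*)$. Consider standard or lazy Zap, with or without
restarts, and suppose that $E=\{\theta_n\to\theta^*\}$ has positive probability.
Conditionally on $E$,
\[
\sqrt n\,(\theta_n-\theta^*)\ \Rightarrow\ N(0,\Sigma_\theta),
\]
where, with $G_*=-[\eps I+A_*^\tr A_*]^{-1}A_*^\tr$, the matrix $\Sigma_\theta$ is the
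solution of
\begin{equation}\label{e:lyap}
(\tfrac12I+G_*A_*)\Sigma_\theta+\Sigma_\theta(\tfrac12I+G_*A_*)^\tr
+G_*\Sigma_\Delta G_*^\tr=0 .
\end{equation}
For lazy Zap with $\eps_n\to0$, this is
$\Sigma_\theta=A_*^{-1}\Sigma_\Delta(A_*^{-1})^\tr$.
\end{theorem}

The last matrix is the smallest covariance attainable with a matrix gain \cite{bmp}. In
particular, under A1--A4 and nothing else, lazy Zap with restarts and
$\eps_n=1/\log(n+1)$ converges almost surely and satisfies the CLT with optimal
covariance. Restarts are not needed under (G).

\paragraph{Overview of Proof of Theorem~\ref{t:main}}
This outline is informal; the proofs are in the appendix. Put
$g_n=\haA_n^\tr\barf(\theta_n)$ and
\begin{equation}\label{e:W}
W_n=\tfrac12\|\barf(\theta_n)\|^2+\tfrac12\delta_n\,g_n^\tr H_n^{-1}g_n .
\end{equation}
Over a block of $n^{1/4}$ iterations, the noise averages out and $\haA_n$ hardly moves. So
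$\theta_n$ travels almost in a straight line, with velocity $v=-H^{-1}g$. Along such a
line, the block average $\bar A$ of the sample Jacobians obeys a chain rule, however often
the policy changes.

The matrices $\bar A$ and $\haA$ need not be close, but the second term of \eqref{e:W}
compensates for their difference. If $H$ is frozen, then $W$ decreases at rate $v^\tr Hv$.
For standard Zap, the motion of $H$ changes this rate to
$\eps\|v\|^2+(\haA v)^\tr(\bar Av)$, which can be negative. Finally, $\|v\|$ is controlled
by $\sqrt W$, so $\|\theta_n\|$ grows at most like a power of $\log n$ while $W$ is
bounded. The errors decay polynomially, and this closes the stability argument.

\section{The Counterexample}\label{s:example}

The states are the pairs $(i,j)$ with $i\in\{1,2,3\}$, taken modulo $3$, and
$j\in\{0,1,2\}$. They are visited in the cyclic order
$(i,0)\to(i,1)\to(i,2)\to(i+1,0)$, whatever the input. The inputs $U_n\in\{0,1\}$ are
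i.i.d., with $\Prob\{U_n=1\}=\Lambda^{-2}$. Let $Q^\theta=\theta^\tr\psi$, where
\[
\psi((i,0),u)=\lambda e_i,\qquad \psi((i,1),1)=-\lambda\Lambda e_{i-1},\qquad
r((i,0),u)=\chi\lambda,
\]
and all other features and rewards are zero. In the first example $\zeta=\max(\psi,0)$ and
$\chi=1$. In the second, $\zeta=\psi$ and $\chi=2$. For a large number $\kappa$, put
$\Lambda=\chi\kappa/\gamma$ and $\sigma=\chi\lambda^2/9$, and choose $\lambda>0$ so that
\[
\mu:=\eps/\sigma^2=e^{-\sqrt\kappa}.
\]

Let $S$ be the cyclic shift $Se_i=e_{i+1}$, and let $\theta^-=\max(-\theta,0)$. State
$(i,0)$ contributes $\frac19\lambda^2(\chi+\chi\kappa\theta^-_{i-1}-\theta_i)e_i$ to
$\barf$. In the second example, state $(i,1)$ also contributes
$-\frac19\lambda^2\theta_{i-1}e_{i-1}$. In both cases,
\[
\barf(\theta)=\sigma[\one-\theta+\kappa S\theta^-].
\]
For $p\in[0,1]^3$ put $B(p)=I+\kappa S\diag(p)$, so that
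$\det B(p)=1+\kappa^3p_1p_2p_3\ge1$. Every generalized subgradient of $\barf$ has the form
$-\sigma B(p)$, and is therefore non-singular. Moreover,
$\barf(\theta)-\barf(\theta')=-\sigma B(p)(\theta-\theta')$ for some $p$. Hence
$\|\barf\|$ is coercive and $\theta^*=\one$ is the only root. Near this root $f$ is
affine, and $A_*=-\sigma I$. Thus A1--A4 hold. By Theorem~\ref{t:main}, lazy Zap converges
to $\theta^*$ from all initial values.

To study standard Zap near the origin, put $s_n=-\theta_n/\delta_n$ and
$\haB_n=-\haA_n/\sigma$. On the fast time scale these variables follow
\begin{equation}\label{e:fast}
\dot s=v(\haB):=-[\mu I+\haB^\tr\haB]^{-1}\haB^\tr\one,\qquad
\tfrac{d}{dt}\haB=B(p)-\haB ,
\end{equation}
where, for almost every $t$, $p\in[0,1]^3$ satisfies $p_i=1$ if $s_i>0$ and $p_i=0$ if
$s_i<0$.

\begin{proposition}\label{t:trap}
For all sufficiently large $\kappa$ there are $T<\infty$ and a compact set
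$\clR\subset\R^3\times\R^{3\times3}$ with non-empty interior, such that every solution of
\eqref{e:fast} starting in $\clR$ lies in the interior of $\clR$ at some time in $[1,T]$.
\end{proposition}

Along these solutions, the set of positive coordinates of $s$ runs through
$\{1\}$, $\{1,2\}$, $\{2\}$, $\{2,3\}$, and so on. Each change leaves $\haB$ briefly out
of date, and the resulting displacements undo the Newton motion between changes. So $s_n$
stays bounded and $\theta_n=O(n^{\rho-1})$. The proofs are in Appendix~\ref{s:counter}.

\section{Conclusions}

A fast Jacobian estimate does not by itself make Zap Q-learning follow the Newton-Raphson
flow. Refreshing the inverse rarely restores consistency at lower cost, and leads to
stability and an optimal CLT.

Several questions are not settled here. We do not know whether the threshold $D^2/4$ is
sharp, or what the limit law is when $\clA(\theta^*)$ is not a singleton. The theory does
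not cover parameter-dependent exploration, or discontinuous eligibility vectors such as
the gradient of a ReLU network. Coercivity and non-degeneracy remain strong assumptions
for neural networks; only Theorems~\ref{t:main}(ii) and~\ref{t:clt} dispense with these
global conditions.

\appendix
\section{Appendices}

\subsection{Averaging over blocks}

Put $m(n)=\lceil n^{1/4}\rceil$ and $\eta_n=n^{-1/12}$. Let $\Omega_N$ be the event that
\[
\Bigl|\sum_{i=1}^j\bigl(\ind\{\Phi_{n+i}=z\}-\varpi(z)\bigr)\Bigr|\le\eta_n m(n)
\qquad\text{for all }n\ge N,\ j\le m(n),\ z\in\mathsf Z .
\]

\begin{lemma}\label{t:noise}
There is $c_1>0$ such that $\Prob(\Omega_N)\ge1-\exp(-c_1N^{1/12})$ for all large $N$. In
particular, almost every sample path lies in $\Omega_N$ for all large $N$.
\end{lemma}
\begin{proof}
By Poisson's equation for a finite irreducible chain, each sum is a martingale with
bounded increments plus a bounded term. By Azuma's inequality, each bound fails with
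probability at most $2\exp(-c\eta_n^2m(n))\le2\exp(-cn^{1/12})$ for large $n$ and some
$c>0$. Sum over $z$, $j$ and $n\ge N$.
\end{proof}

The next lemma is the discrete chain rule. It allows the indices $i_j$ to depend on the
weights $\omega_j$ in any way.

\begin{lemma}\label{t:chain}
Let $\varphi\colon[0,1]\to\R$ be Lipschitz, let $\lambda_1,\dots,\lambda_\ell$ be affine
functions with slopes $|s_i|\le1$, and let $1/m\le\xi\le1$. Put
$E_i=\{t:|\lambda_i(t)-\varphi(t)|\le\xi\}$. Suppose that
\begin{enumerate}[\upshape(a)]
\item the sets $E_i$ cover $[0,1]$, and for a.e.\ $t$ there is $i$ with $t\in E_i$ and
$|\varphi'(t)-s_i|\le\xi$;
\item $j/m\in E_{i_j}$ for $0\le j<m$;
\item $\omega_j,\bar\omega\in[0,1]$ and $|\sum_{j<k}(\omega_j-\bar\omega)|\le\xi m$ for
all $k\le m$.
\end{enumerate}
Then, for a constant $C_\ell$ depending only on $\ell$,
\[
\Bigl|\frac1m\sum_{j<m}\omega_js_{i_j}-\bar\omega[\varphi(1)-\varphi(0)]\Bigr|
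\le C_\ell\sqrt\xi .
\]
\end{lemma}
\begin{proof}
For each pair with $|s_i-s_{i'}|>\sqrt\xi$, delete the interval on which
$|\lambda_i-\lambda_{i'}|\le2\xi$. Its length is at most $4\sqrt\xi$. The deleted
intervals therefore contribute $O(\sqrt\xi)$ to the normalized sum and to $\int\varphi'$.
What remains is a union of at most $\ell^2$ intervals $J$.

Fix one of them. The sets $E_i\cap J$ are relatively closed and cover the connected set
$J$, so the non-empty ones have a connected intersection graph. If two of them meet, their
slopes differ by at most $\sqrt\xi$, since otherwise the common point would have been
deleted. Hence all slopes $s_i$ with $E_i\cap J\neq\emptyset$ lie within $\ell\sqrt\xi$ of
a single number $s_J\in[-1,1]$. By (a), $\int_J\varphi'=s_J|J|+O(\sqrt\xi)$. By (b) and
(c), $m^{-1}\sum_{j/m\in J}\omega_js_{i_j}=\bar\omega s_J|J|+O(\sqrt\xi)$. Now sum over
$J$.
\end{proof}

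We use two consequences of the closedness of the sets $\Theta_i(z)$. First,
$I(\theta',z)\subset I(\theta,z)$ for $\theta'$ near $\theta$. Second, it follows that
$f(\cdot,z)$ is continuous, and that along a line every limit of its difference quotients
at $\theta$ is the derivative of some $f^i$ with $i\in I(\theta,z)$. In particular, $f$ is
$L$-Lipschitz on any convex set on which all $\|\partial_\theta f^i\|\le L$.

Let $\K$ be a closed ball centered at the origin. If (G) holds, $\K=\R^d$ is also allowed.
Choose $L$ so that the bounds in (G) and the bound $\|f(\theta,z)\|\le L(1+\|\theta\|)$
hold on $\K$. Call the block $[n,n+m(n)]$ \emph{regular} if $\Omega_n$ occurs, the unit
ball about $\theta_n$ lies in $\K$, and $\|\haA_i\|\le L$ for $n_0\le i\le n$. The last
bound persists as long as $\theta$ stays in $\K$. Call a block \emph{bad} if the algorithm
is lazy and $(n,n+m(n)]$ contains a refresh time, and \emph{good} otherwise. A run
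following a restart is treated as a new run with a larger $n_0$.

Within a block we drop the subscript $n$ from values at its start, mark values at its end
with $+$, and write $\Delta$ for their difference. Put
\[
\begin{gathered}
h=m\alpha_n,\qquad b=m\beta_n,\qquad R=1+\|\theta\|,\qquad
\bar A=\frac1m\sum_{j=1}^mA_{n+j},\\
c=\barf(\theta),\qquad g=\haA^\tr c,\qquad v=-H^{-1}g .
\end{gathered}
\]
Thus $h=\delta b$ and $b=O(n^{-1/4})=O(\eta)$. The symbol $\tO$ hides a constant times a
fixed power of $\log n$. Constants, and the meaning of ``large $n$'', may depend on $\K$,
$L$ and the design parameters, but not on the sample path or on $n_0$.

\begin{lemma}\label{t:block}
On a regular block with $n$ large, for $0\le j\le m$,
\begin{equation}\label{e:crude}
\theta_{n+j}-\theta=\tO(hR),\qquad \haA_{n+j}-\haA=O(b),\qquad
\Delta\haA=b(\bar A-\haA)+O(b^2).
\end{equation}
If the block is also good, then
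\begin{equation}\label{e:fine}
\theta_{n+j}=\theta+\tfrac jm hv+\tO(\eta hR),\qquad
\Delta c=h\bar Av+\tO(\sqrt\eta\,hR).
\end{equation}
\end{lemma}
\begin{proof}
We have $\|H_i^{-1}\|\le1/\eps_i=O(\log n)$ in the block. Gronwall's inequality gives the
first bound in \eqref{e:crude}, and shows that the iterates stay in $\K$. The other two
bounds follow from \eqref{e:alg} and $\beta_{n+j}=\beta_n(1+O(h))$.

On a good block, $G_{n+j}=-H^{-1}\haA^\tr+\tO(b)$ and
$f(\theta_{n+j},z)=f(\theta,z)+\tO(hR)$. Summing the recursion and using $\Omega_n$ gives
the first part of \eqref{e:fine}.

For the second part, fix $z$ and a component $F$ of $f(\cdot,z)$, with pieces $F^i$.
Within distance $\tO(hR)\le R/2$ of $\theta$, the second derivatives are at most $2L/R$.
So on this ball each $\partial F^i$ varies by $\tO(h)$, and the first-order Taylor
remainder is $\tO(h^2R)$. Put $Z=ChR\log n$ and
\[
\varphi(t)=F(\theta+thv)/Z,\qquad
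\lambda_i(t)=[F^i(\theta)+th\,\partial F^i(\theta)v]/Z ,
\]
with $C$ large enough that the slopes are at most $1$ in modulus. Let $i_j$ be any element
of $I(\theta_{n+j},z)$, equal to the index used by the algorithm if $\Phi_{n+j+1}=z$. Let
$\omega_j=\ind\{\Phi_{n+j+1}=z\}$ and $\bar\omega=\varpi(z)$.

Lemma~\ref{t:chain} applies with $\xi=\tO(\eta)$. Indeed, (a) follows from the Taylor
bounds and (c) from $\Omega_n$. Condition (b) follows from the first part of
\eqref{e:fine}, since $F$ and $F^{i_j}$ are $L$-Lipschitz and agree at $\theta_{n+j}$.
Hence
\[
\frac hm\sum_{j<m}\omega_j\,\partial F^{i_j}(\theta_{n+j})v
=\varpi(z)[F(\theta+hv)-F(\theta)]+\tO(\sqrt\eta\,hR).
\]
Sum over $z$, and use $\theta^+=\theta+hv+\tO(\eta hR)$.
\end{proof}

Given $N$, form consecutive blocks by $N_0=N$ and $N_{k+1}=N_k+m(N_k)$. A subscript $[k]$
refers to the block starting at $N_k$. Note that $\sum_kh_{[k]}=\infty$ and
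$\sum_{j<k}h_{[j]}=O(\log N_k)$.

If $\{\theta_n\}$ is bounded, then so are $\{\haA_n\}$ and the updates of $\theta_n$, and
there are only finitely many restarts. For almost every such path, $\K$, $L$ and $N$ can
then be chosen so that all blocks are regular.

\begin{lemma}\label{t:track}
Consider standard or lazy Zap on a bounded path for which all blocks are regular. If
$\theta_{[k]}\to\theta^\circ$ along a subsequence, then
$\dist(\haA_{[k]},\clA(\theta^\circ))\to0$ along that subsequence.
\end{lemma}
\begin{proof}
Fix $t>0$, and go back from $N_k$ through blocks whose values of $b$ sum to a number in
$[t,t+1]$. By \eqref{e:crude}, $\theta$ moves by $\tO((t+1)\delta_{[k]})\to0$ over these
blocks. So for large $k$, all indices used in them belong to the sets
$I(\theta^\circ,z)$. By the definition of $\Omega_N$, each of their averages $\bar A$ is
within $o(1)$ of the convex set $\clA(\theta^\circ)$. The last part of \eqref{e:crude}
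gives, on each block,
\[
\dist(\haA^+,\clA(\theta^\circ))\le(1-b)\dist(\haA,\clA(\theta^\circ))+o(b).
\]
The upper limit of the distance at time $N_k$ is thus at most $2Le^{-t}$. Let
$t\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

\begin{proposition}\label{t:energy}
Under the assumptions of Theorem~\ref{t:main}, there are constants $c_0,\tau,C>0$ with the
following property. If $N$ is large and blocks $0,\dots,k$ are regular, then
\begin{align}
W_{[k+1]}&\le W_{[k]}-c_0h_{[k]}\|g_{[k]}\|^2+e_kR_{[k]}^2,\label{e:drift}\\
R_{[k+1]}&\le(1+e_k)R_{[k]}+Ch_{[k]}(\log N_k)\sqrt{W_{[k]}},\label{e:growth}
\end{align}
for a non-negative sequence $\{e_j\}$ with $\sum_{j\le k}N_j^\tau e_j\le C$. Moreover,
\begin{equation}\label{e:stable}
W_{[k+1]}\le2\bigl(W_{[0]}+R_{[0]}^2\bigr).
\end{equation}
\end{proposition}
\begin{proof}
\emph{Good blocks.} Lemma~\ref{t:block} gives
\[
\Delta\tfrac12\|c\|^2=h\,c^\tr\bar Av+\tO(\sqrt\eta\,hR^2),\qquad
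\Delta g=b(\bar A-\haA)^\tr c+\tO((b^2+h)R).
\]
Since $\Delta g=\tO(bR)$ and $\Delta H=O(b)$,
\[
\Delta\bigl(\tfrac12g^\tr H^{-1}g\bigr)
=-v^\tr\Delta g-\tfrac12v^\tr(\Delta H)v+\tO(b^2R^2).
\]
Multiply this by $\delta$ and add it to the first identity. The terms in $\bar A$ cancel
because $\delta b=h$. Using $c^\tr\haA v=-v^\tr Hv$ and $\delta^+\le\delta$, we obtain
\begin{equation}\label{e:key}
\Delta W\le-h\,v^\tr Hv-\tfrac12\delta\,v^\tr(\Delta H)v
+\tO\bigl(h(\sqrt\eta+\delta)R^2\bigr).
\end{equation}

\emph{Lazy Zap.} On a good block $\Delta H=0$, and
$v^\tr Hv\ge\|g\|^2/(\eps_1+L^2)$. So \eqref{e:drift} holds with
$e=\tO(h(\sqrt\eta+\delta))$. On a bad block, the first term of $W$ changes by
$\tO(hR^2)$, the second is $\tO(\delta R^2)$ at both ends, and $h\|g\|^2=O(hR^2)$. Since
$h\le\delta$, \eqref{e:drift} holds with $e=\tO(\delta)$. The bound on
$\sum N_j^\tau e_j$ follows for any $0<\tau<\min(\frac1{24},1-\rho-\nu)$.

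\emph{Standard Zap.} By \eqref{e:crude},
$\frac12\delta\,v^\tr(\Delta H)v=h(\haA v)^\tr(\bar A-\haA)v+O(hbR^2)$. Up to this error,
the first two terms on the right of \eqref{e:key} add up to
\[
-h\bigl[\eps\|v\|^2+(\haA v)^\tr(\bar Av)\bigr]
\le-h\bigl[\eps-\tfrac14\|\bar A-\haA\|^2\bigr]\|v\|^2 ,
\]
where we used $x^\tr y\ge-\frac14\|x-y\|^2$.

Define $\clB(\theta)$ like $\clA(\theta)$ in \eqref{e:clA}, but using all indices $i$.
This set is convex, has diameter at most $D$, and moves by $\tO(h)$ in Hausdorff distance
over a block. Also $\dist(\bar A,\clB(\theta))=\tO(\eta)$. Put
$q=\dist(\haA,\clB(\theta))\le2L$. Then
\[
\|\bar A-\haA\|\le D+q+\tO(\eta),\qquad q^+\le(1-b)q+\tO(b\eta+h).
\]
Since $\eps>D^2/4$ and $\|v\|\ge\|g\|/(\eps+L^2)$, the first inequality gives
\eqref{e:drift} with $e=\tO(h(\sqrt\eta+\delta+q))$. The second gives
$hq\le\delta(q-q^+)+\tO(h(\eta+\delta))$. Fix $0<\tau<\tau'<\min(\frac1{24},1-\rho)$.
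Because $n^{\tau'}\delta_n$ is decreasing, summation by parts shows that
$\sum_jN_j^{\tau'}h_{[j]}q_{[j]}$ is bounded. Hence so is $\sum_jN_j^\tau e_j$.

\emph{Growth.} Inequality \eqref{e:growth} follows from \eqref{e:fine} and
$\|v\|\le C(\log n)\sqrt W$ on good blocks, and from \eqref{e:crude} on bad blocks. Let
$\overline W_k=\max_{j\le k}W_{[j]}$. Iterating \eqref{e:growth} gives
$R_{[k]}^2\le C(R_{[0]}^2+\overline W_k\log^4N_k)$. Substitution into \eqref{e:drift}
gives
\[
\overline W_{k+1}+R_{[0]}^2\le(1+Ce_k\log^4N_k)\bigl(\overline W_k+R_{[0]}^2\bigr).
\]
Since $\sum_je_j\log^4N_j=O(N^{-\tau/2})$, the product of these factors is at most $2$ for
large $N$. This proves \eqref{e:stable}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
(i)(a) Take $\K=\R^d$ and $L\ge\|\haA_{n_0}\|$. By Lemma~\ref{t:noise}, almost surely all
blocks are regular when $N$ is large enough. By \eqref{e:stable} and coercivity,
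$\{\theta_{[k]}\}$ is bounded. By \eqref{e:crude}, so is $\{\theta_n\}$.

(i)(c) Take $N=n_0$. Since $\delta_n/\eps_n$ is bounded, $W_{[0]}\le w$ for a constant $w$
that depends on the initial values but not on $n_0$. By coercivity there is a ball $\K$
containing the unit neighborhood of
$\{\theta:\frac12\|\barf(\theta)\|^2\le2(w+R_{[0]}^2)\}$. Choose $L\ge\|\haA_{n_0}\|$ for
this ball, and then take $n_0$ large. On $\Omega_{n_0}$, induction with \eqref{e:stable}
shows that every block is regular, so $\theta_n\in\K$ for all $n$. Apply
Lemma~\ref{t:noise}.

(i)(b) By the proof of (c), almost surely a run started at a sufficiently late time from
the given initial values stays in the fixed ball $\K$. If there were infinitely many
restarts, one of them would occur at such a time, with a new radius larger than that of
$\K$. It would be the last one, a contradiction. After the last restart the iterates are
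bounded by the final radius.

(ii) Choose $\K$, $L$ and $N$ so that all blocks are regular. Then
$\sum e_kR_{[k]}^2<\infty$. By \eqref{e:drift}, $W_{[k]}$ converges and
\begin{equation}\label{e:sum}
\sum_kh_{[k]}\|g_{[k]}\|^2<\infty .
\end{equation}
The second term of \eqref{e:W} is $O(\delta_n\log n)$, and the motion within a block tends
to zero. So $\|\barf(\theta_n)\|$ converges. Since $\sum h_{[k]}=\infty$, there is a
subsequence along which $g_{[k]}\to0$ and $(\theta_{[k]},\haA_{[k]})$ converges. By
Lemma~\ref{t:track}, the limit of $\theta_{[k]}$ lies in $\crit$.

Now let $\eps>0$, and suppose that $\theta^\circ\notin\crit$ is a limit point. By
Lemma~\ref{t:track}, there is a ball $U$ about $\theta^\circ$ such that $\|g_{[k]}\|$ is
bounded away from zero for all large $k$ with $\theta_{[k]}\in U$. By \eqref{e:sum},
$\sum\{h_{[k]}:\theta_{[k]}\in U\}<\infty$. So the sequence leaves $U$ infinitely often,
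and it also enters the concentric ball of half the radius infinitely often. The gains
$G_n$ are bounded because $\eps>0$, so $\|\Delta\theta\|\le Ch$ on each block. Each
passage from the smaller ball to the outside of $U$ thus adds at least a fixed amount to
the finite sum. This is a contradiction.

(iii) By (i) and (ii), $\|\barf(\theta_n)\|$ converges to $\|\barf(\theta^\circ)\|$ for
some $\theta^\circ\in\crit=\Theta^*$, that is, to zero. Every limit point of the bounded
sequence $\{\theta_n\}$ is then a root.
\end{proof}

\subsection{Proof of Theorem~\ref{t:counter}}\label{s:counter}

\begin{proof}[Proof of Proposition~\ref{t:trap}]
Asymptotic notation here refers to $\kappa\to\infty$, and $O^*$ hides a fixed power of
$\kappa$. A quantity is \emph{negligible} if it is $O^*(e^{-\kappa/4}/\mu)$; it is then
$o(\mu^2)$.

The function $v$ in \eqref{e:fast} is globally Lipschitz with constant $O(1/\mu)$. This
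follows by differentiating it and using
$\|[\mu I+B^\tr B]^{-1}B^\tr\|\le1/(2\sqrt\mu)$. For $B=B(p)$ we have
$\|B^{-1}\|=O(\kappa^2)$. With $v^0=-B^{-1}\one$ and $u=(B^\tr)^{-1}v^0$, this gives
\begin{equation}\label{e:expand}
v(B)=v^0+O^*(\mu),\qquad Bv(B)=-\one-\mu u+O^*(\mu^2).
\end{equation}
For $y\in[0,1]$, direct calculation gives
\begin{equation}\label{e:v0}
\begin{aligned}
v^0(B(1,y,0))&=(-1,\ \kappa-1,\ -1-\kappa(\kappa-1)y),\\
v^0(B(y,1,0))&=(-1,\ \kappa y-1,\ \kappa-1-\kappa^2y).
\end{aligned}
\end{equation}
System \eqref{e:fast} is invariant under the symmetry
$(s,\haB)\mapsto(Ss,S\haB S^\tr)$. Put $a=v(B(1,0,0))$ and $a'=v(B(1,1,0))$, so that
$v(B(0,1,0))=Sa$.

\emph{Step 1: an affine return map.} The displacements caused by the lag in $\haB$ are
\[
k_1=\int_0^\infty\bigl[v(B(1,1-e^{-t},0))-a'\bigr]dt,\qquad
k_2=\int_0^\infty\bigl[v(B(e^{-t},1,0))-Sa\bigr]dt .
\]
The first expansion in \eqref{e:expand} holds in $C^1$ as a function of $p$. So, up to
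$O^*(\mu)$, $k_1=(0,0,\kappa^2-\kappa)$ and $k_2=(0,\kappa,-\kappa^2)$.

Define an affine map $\Gamma$ of $\R^2$ as follows. Start at $s=(x_1,0,x_2)$ and add
$k_1$. Move parallel to $a'$ to the plane $s_1=0$ and add $k_2$. Move parallel to $Sa$ to
the plane $s_3=0$, and set $\Gamma(x)=(s_2,s_1)$. The linear part of $\Gamma$ is
\[
M=\begin{pmatrix}1&-a_1/a_2\\0&-a_3/a_2\end{pmatrix}
\begin{pmatrix}-a_2'/a_1'&0\\-a_3'/a_1'&1\end{pmatrix},\qquad
\det M=\frac{a_3}{a_2}\cdot\frac{a_2'}{a_1'} .
\]
Up to $O^*(\mu)$ in its coefficients, $\Gamma$ equals
\[
\Gamma^0(x)=\bigl((\kappa-1)x_1+\kappa-t_2(x),\ -t_2(x)\bigr),\qquad
t_2(x)=\frac{(\kappa^2-\kappa+1)x_1+\kappa-x_2}{\kappa-1}.
\]
The linear part $M^0$ of $\Gamma^0$ has trace $-1$ and determinant $1$. The fixed point of
$\Gamma^0$ is
\[
x_1^0=\frac{\kappa(\kappa-3)}{3(\kappa-1)},\qquad x_2^0=x_1^0-\frac{\kappa^2}3 .
\]
Since $\det(I-M^0)=3$, the map $\Gamma$ has a fixed point $x^*=x^0+O^*(\mu)$.

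\emph{Step 2: the return map is a contraction.} For $B=B(1,1,0)$, solving $B^\tr u=v^0$
gives $u_1=-\kappa^4+O(\kappa^3)$ and $u_2=O(\kappa^3)$. The first two rows of the second
expansion in \eqref{e:expand} give
\[
\frac{a_2'}{a_1'}=-\kappa+\frac{1+\mu u_2}{1+\mu u_1}+O^*(\mu^2)
=-(\kappa-1)\bigl[1-\mu\kappa^3+O(\mu\kappa^2)\bigr].
\]
For $B=B(1,0,0)$ we have $u=(-\kappa^2+\kappa-1,\ \kappa-1,\ -1)$. So
$a_3=-1+O(\mu)$ and $a_2=(\kappa-1)[1+O(\mu\kappa^2)]$. Therefore
\[
\det M=1-\mu\kappa^3+O(\mu\kappa^2).
\]
Define $\|x\|_*^2=-\det(x,Mx)$. Up to $O^*(\mu)$ in its coefficients, this quadratic form
is
\[
\bigl[(\kappa^2-\kappa+1)x_1^2-(\kappa+1)x_1x_2+x_2^2\bigr]/(\kappa-1),
\]
which has determinant $3/4$ and positive trace of order $\kappa$. Hence $\|\cdot\|_*$ is a
norm, within a factor $O(\sqrt\kappa)$ of the Euclidean norm. Since
$\|Mx\|_*^2=(\det M)\|x\|_*^2$, for large $\kappa$,
\begin{equation}\label{e:contract}
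\|\Gamma(x)-x^*\|_*\le(1-\mu)\|x-x^*\|_* .
\end{equation}

\emph{Step 3: solutions follow the return map.} Let $\clR_1$ be the set of pairs
$(s,\haB)$ with
\[
s=(x_1,0,x_2)-t_0a,\qquad \|x-x^*\|_*\le\mu,\qquad 0\le t_0\le2,\qquad
\|\haB-B(1,0,0)\|\le e^{-\kappa/4}.
\]
It is compact, and has non-empty interior because $a_2\ne0$. Take any solution starting in
$\clR_1$. The velocity $\dot s$ is continuous, and each crossing below is transversal, so
the values of $p$ on the coordinate planes play no role.

Initially $s_1>0\ge s_2$ and $s_3<0$, and $\dot s-a$ is negligible. So $s_2$ crosses zero
upwards at a point that differs negligibly from $(x_1,0,x_2)$.

Measure time from this crossing. While $s_1,s_2>0>s_3$, we have
$\haB=B(1,1-e^{-t},0)+O(e^{-t-\kappa/4})$. By \eqref{e:v0}, $s_2$ increases and $s_3$
decreases, and $s_1$ crosses zero downwards at a time $t_1=x_1^0+O^*(\mu)=\kappa/3+O(1)$.
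The tail beyond $t_1$ of the integral defining $k_1$ is negligible. So the position at
time $t_1$ is $(x_1,0,x_2)+t_1a'+k_1$, up to a negligible error.

Measure time from this second crossing. While $s_2>0>s_1,s_3$, we have
$\haB=B(e^{-t},1,0)+O(e^{-t-\kappa/4})$. By \eqref{e:v0}, for $t\le\kappa^2$ and up to
$O^*(\mu)$,
\[
\begin{aligned}
s_1&=-t,\qquad\qquad s_2=(\kappa-1)x_1^0+\kappa(1-e^{-t})-t,\\
s_3&=(\kappa-1)\bigl(t-t_2(x^0)\bigr)+\kappa^2e^{-t},
\end{aligned}
\]
and the same holds for the derivatives. Here $t_2(x^0)=\kappa^2/3-x_1^0$. The expression
for $s_2$ is concave, and is at least $\kappa/4$ at $t=0$ and at $t=t_2(x^0)+1$. So the
next crossing is an upward crossing of $s_3$, at time $t_2(x^0)+O^*(\mu)$. During the last
unit of time before it, $\haB-B(0,1,0)=O(e^{-\kappa})$, and both $\dot s-Sa$ and the tail
of the integral defining $k_2$ are negligible.

Apply the inverse symmetry to the state one unit of time before this crossing. By the
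definition of $\Gamma$, the result has coordinates $(x,t_0)$ that differ negligibly from
$(\Gamma(x),1)$. By \eqref{e:contract}, it lies in the interior of $\clR_1$. The
proposition follows with $T=\kappa^2$, and with $\clR$ the union of the three images of
$\clR_1$ under the symmetry group.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:counter}]
Fix $\kappa$, $\clR$ and $T$ as in Proposition~\ref{t:trap}. Assumptions A1--A4 were
verified in Section~\ref{s:example}. We claim that the following holds for all large $n$.
If $\Omega_n$ occurs and $(s_n,\haB_n)\in\clR$, then $(s_{n'},\haB_{n'})\in\clR$ for some
$n'>n$ with $\sum_{n<i\le n'}\beta_i\le T+1$.

Suppose that the claim fails for a sequence of starting times $n\to\infty$, with
corresponding states and sample paths. Interpolate each trajectory linearly, giving step
$i$ the duration $\beta_i$. We have
\[
s_{i+1}=\frac{\delta_i}{\delta_{i+1}}s_i-\beta_{i+1}G_{i+1}f(\theta_i,\Phi_{i+1}),
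\qquad \frac{\delta_i}{\delta_{i+1}}=1+o(\beta_i).
\]
The matrices $A_i$ are bounded, and $\|G_i\|\le1/(2\sqrt\eps)$. So the interpolations are
uniformly bounded and uniformly Lipschitz on $[0,T+1]$, and $\theta_i=-\delta_is_i\to0$
uniformly there. Pass to a uniformly convergent subsequence, with limit $(s,\haB)$.

Since $-G_i\barf(0)=v(\haB_i)$, the first part of \eqref{e:fine} gives $\dot s=v(\haB)$.
The sample Jacobian at state $(j+1,0)$ is
$-\lambda^2e_{j+1}(e_{j+1}+\chi\kappa\,\iota\,e_j)^\tr$, where $\iota\in\{0,1\}$ equals
$1$ if the $j$th coordinate of $s$ is positive, and $0$ if it is negative. The other
sample Jacobians do not depend on $\theta$. So on each block
$-\bar A/\sigma=B(p)+O(\eta)$ for some $p\in[0,1]^3$, with $p_j=1$ (respectively $0$) if
the $j$th coordinate of $s$ is positive (respectively negative) throughout the block.
Pass to a weak $L_2$ limit of these step functions $p$. Since $B(\cdot)$ is affine,
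\eqref{e:crude} shows that $(s,\haB)$ solves \eqref{e:fast}.

By Proposition~\ref{t:trap}, the limit lies in the interior of $\clR$ at some time in
$[1,T]$. Far enough along the subsequence, so does an iterate close to that time. This
contradiction proves the claim.

Now take $n_0$ large and $(s_{n_0},\haB_{n_0})$ in the interior of $\clR$. On
$\Omega_{n_0}$, the claim and the uniform bound between returns show that $\{s_n\}$ is
bounded. Hence $\theta_n=-\delta_ns_n\to0$, whereas $\barf(0)=\sigma\one$. In the second
example, Lemma~\ref{t:noise} gives the stated probability. In the first example, $f$ and
the sample Jacobian depend on the data only through $X_n$. We may then take
$\Phi_{n+1}=X_n$, which is a deterministic cycle, so that $\Omega_{n_0}$ contains every
sample path.
\end{proof}

\subsection{Proof of Theorem~\ref{t:clt}}

Put $J=-G_*A_*$. This matrix is symmetric, with eigenvalues in $(\frac12,1]$. Fix
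$\lambda$ with $\frac12<\lambda<\min(\rho,\lambda_{\min}(J))$. Estimates on $E$ below hold
almost surely, with path-dependent constants.

On $E$ there are finitely many restarts, and Lemma~\ref{t:track} and \eqref{e:crude} give
$\haA_n\to A_*$. Since $\clT$ is infinite, $G_n\to G_*$. Moreover
$\|G_{n+1}-G_n\|=O(r_n)$, where $r_n=\beta_n$ for standard Zap and
$r_n=\beta_n+\ind\{n+1\in\clT\}$ for lazy Zap. Since $\lambda<\rho$, and
$\lambda-1<-\nu$ in the lazy case,
\begin{equation}\label{e:r}
\sum_nn^{\lambda-1}r_n<\infty .
\end{equation}
Near $\theta^*$ we have $I(\theta,z)\subset I(\theta^*,z)$. Expanding the active pieces
therefore gives $\barf(\theta)=A_*(\theta-\theta^*)+O(\|\theta-\theta^*\|^2)$.

\emph{Step 1: Poisson's equation.} Let $P$ be the transition matrix of $\{\Phi_n\}$. Put
$\hat f(\theta,\cdot)=(I-P+\one\varpi)^{-1}f(\theta,\cdot)$ and
$\Xi(\theta,z,z')=\hat f(\theta,z')-P\hat f(\theta,z)$. These functions are locally
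Lipschitz in $\theta$, and
\[
f(\theta,z')=\barf(\theta)+\Xi(\theta,z,z')+P\hat f(\theta,z)-P\hat f(\theta,z').
\]
The sequence $\Xi^*_{n+1}=\Xi(\theta^*,\Phi_n,\Phi_{n+1})$ is a bounded martingale
difference sequence, with steady-state covariance $\Sigma_\Delta$. Define
\[
x_n=\theta_n-\theta^*+\alpha_nG_nP\hat f(\theta_n,\Phi_n),\qquad
\xi_{n+1}=G_n\Xi(\theta_n,\Phi_n,\Phi_{n+1})-G_*\Xi^*_{n+1}.
\]
In \eqref{e:alg}, replace $G_{n+1}$ by $G_n$ at a cost $O(\alpha_nr_n)$. The terms in
$P\hat f$ cancel up to an error of the same order. So on $E$,
\begin{equation}\label{e:x}
x_{n+1}=x_n+\alpha_{n+1}\bigl[-Jx_n+G_*\Xi^*_{n+1}+\xi_{n+1}+o(\|x_n\|)+O(r_n)\bigr].
\end{equation}

\emph{Step 2: comparison with a linear recursion.} For a sequence $\{\omega_n\}$, let
$Y_n[\omega]$ solve $Y_{n+1}=(I-\alpha_{n+1}J)Y_n+\alpha_{n+1}\omega_{n+1}$ with
$Y_{n_0}=0$. Thus
\[
Y_n[\omega]=\sum_{n_0<k\le n}k^{-1}\Pi_{k,n}\omega_k,\qquad
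\Pi_{k,n}=\prod_{k<i\le n}(I-J/i),\qquad\|\Pi_{k,n}\|\le C(k/n)^\lambda .
\]
If $\omega$ is a martingale difference sequence bounded by $a$, then
$\E\|Y_n[\omega]\|^2\le Ca^2/n$.

Let $u_n=\max_{z,z'}\|G_n\Xi(\theta_n,z,z')-G_*\Xi(\theta^*,z,z')\|$, which is adapted and
tends to zero on $E$. Fix $a\in(0,1]$. Then $\xi^a_{n+1}=\xi_{n+1}\ind\{u_n\le a\}$ is a
martingale difference sequence bounded by $a$, and on $E$ it eventually equals
$\xi_{n+1}$. Put $y_n=Y_n[G_*\Xi^*]+Y_n[\xi^a]$ and $w_n=x_n-y_n$. By \eqref{e:x}, on $E$
and for large $n$,
\[
\|w_{n+1}\|\le(1-\lambda\alpha_{n+1})\|w_n\|
+\alpha_{n+1}\bigl[o(1)\|y_n\|+O(r_n)\bigr].
\]
Iterating and using \eqref{e:r}, we obtain
\[
\sqrt n\,\|w_n\|\le O(n^{1/2-\lambda})
+n^{1/2-\lambda}\sum_{k<n}k^{\lambda-1}\varrho_k\|y_k\| ,
\]
where $\varrho_k\to0$ on $E$. Since $\E\|y_k\|\le Ck^{-1/2}$, the variables
$n^{1/2-\lambda}\sum_{k<n}k^{\lambda-1}\|y_k\|$ are bounded in $L_1$. Any fixed number of
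initial terms contributes $o(1)$. Hence $\sqrt n\,w_n\ind_E\to0$ in probability.

Now $n\E\|Y_n[\xi^a]\|^2\le Ca^2$ with $a$ arbitrary, and
$x_n-(\theta_n-\theta^*)=O(1/n)$ on $E$. It follows that
\begin{equation}\label{e:lin}
\sqrt n\,\bigl(\theta_n-\theta^*-Y_n[G_*\Xi^*]\bigr)\ind_E\to0
\quad\text{in probability.}
\end{equation}

\emph{Step 3: the martingale CLT.} We use the following case of \cite[Cor.~3.1]{hall},
combined with the Cram\'er-Wold device. Suppose that the rows of a martingale difference
array share one filtration, that its entries are bounded by constants tending to zero, and
that the summed conditional covariances converge in probability to a constant matrix
$\Sigma$. Then the row sums converge stably to $N(0,\Sigma)$. In particular, they have
this limit conditionally on any event of positive probability.

The summands of $\sqrt n\,Y_n[G_*\Xi^*]$ are uniformly $O(n^{1/2-\lambda})$. For each
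$t_0>0$, $\Pi_{k,n}-(k/n)^J\to0$ uniformly over $t_0n\le k\le n$, and the terms with
$k<t_0n$ contribute $O(t_0^{2\lambda-1})$ to the conditional covariance. By the ergodic
theorem for $\{\Phi_n\}$, the summed conditional covariances therefore converge almost
surely to
\[
\int_0^1t^{J-I}G_*\Sigma_\Delta G_*^\tr t^{J-I}\,dt
=\int_0^\infty e^{(\frac12I-J)s}G_*\Sigma_\Delta G_*^\tr e^{(\frac12I-J)s}\,ds ,
\]
which is the solution of \eqref{e:lyap}. Together with \eqref{e:lin}, this proves the CLT.
If $\eps=0$, then $G_*=-A_*^{-1}$ and $J=I$, and the integral equals
$A_*^{-1}\Sigma_\Delta(A_*^{-1})^\tr$. \qed

\end{document}
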